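# Agent Evaluation Without an Oracle: Adaptive Sharpness and Its Exact Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the correctness of an agent's decisions is never observed, its quality can only be bounded. Cho, Lindon and Kallus obtain such bounds from predictably weighted $e$-values, and prove that for each trajectory distribution some weights come arbitrarily close to the sharp bound. Those weights depend on the unknown distribution. We construct weights that do not. The resulting estimator is valid over their whole model and asymptotically sharp for every stationary agent, with no mixing condition and no moments beyond the first. We also prove that every uniformly valid estimator is dominated on every trajectory by a predictably weighted one, and likewise for confidence sets. For $n$ independent decisions with one pair of $e$-values each, we determine the cost of not knowing the distribution. At signal strength $\Delta$, the minimax excess over the sharp bound is asymptotic to $\kappa/\sqrt{\Delta n}$, with $\kappa\approx0.265$. At regular distributions it is an explicit multiple of $(\log n)/n$. One estimator attains both constants.

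## 1 Introduction

An agent that ships software changes or proposes scientific hypotheses is rarely told which of its decisions were right. Experiments supply evidence about each decision, and the agent reacts to that evidence. An evaluator who wants the fraction of correct decisions therefore faces labels that are hidden, random and dependent on the data.

Cho, Lindon and Kallus (2026), henceforth CLK, model this problem with sequences of $e$-values. The distribution of the evidence determines a sharp upper bound on expected quality. CLK give a class of estimators, indexed by predictable weights, that are conservative under every distribution in the model. Their sharpness theorem says that for each distribution, some member of the class nearly attains the sharp bound.

That theorem describes an oracle, because the weights are chosen after the distribution is known. It leaves open whether an evaluator who sees a single trajectory can be sharp while staying uniformly valid. CLK tune their weights with a simulation heuristic and name better tuning as a direction for future work. The theorem also leaves open whether an estimator outside their class could do better across several distributions at once.

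We answer both questions.

1. **Adaptation.** We give explicit weights, free of the trajectory distribution, whose estimator is uniformly valid and asymptotically sharp for all stationary agents simultaneously (Theorem 1). Experiments may overlap and stop adaptively, and target coefficients may depend on the data.
2. **Completeness.** In the full model of CLK, every uniformly valid estimator lies above a predictably weighted one on every trajectory (Theorem 2).
3. **Exact Cost.** For independent decisions with one pair of $e$-values each, we find the smallest possible excess over the sharp bound, with its leading constant, both in the worst case and near each regular distribution (Theorems 3 and 4). The lower bounds cover all uniformly valid estimators.
4. **Inference.** Every uniformly valid confidence set contains one of the shared-wealth sets of CLK (Theorem 5).

Section 2 recalls the model. Section 3 treats estimation and Section 4 treats confidence sets. Related work and all proofs are in the appendix.

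## 2 Setup and Estimand

The agent makes $M$ decisions with unobserved correctness labels $\theta_i\in\{0,1\}$. Its quality is
$$\theta_*=\sum_{i=1}^M c_i\theta_i,$$
where the $c_i\ge0$ are given Borel functions of the observed trajectory.

### 2.1 Data Generating Process

A *trajectory* is a finite sequence $\omega=(\mathcal A_1,\mathbf e_1,\dots,\mathcal A_N,\mathbf e_N)$. The finite set $\mathcal A_t\subset\mathbb N$ lists the decisions measured at time $t$, and $\mathbf e_t=(e_{i,t},\bar e_{i,t})_{i\in\mathcal A_t}$ is an array of nonnegative numbers. Some $\mathcal A_t$ is nonempty, and $M$ is the largest index measured. We write $R_{i,t}=\mathbf 1\{i\in\mathcal A_t\}$, and set $(R_{i,t},e_{i,t},\bar e_{i,t})=(0,1,1)$ for all integers $i,t$ at which nothing is measured.

The *history* at time $t\le N$ is $h_t=(\mathcal A_1,\mathbf e_1,\dots,\mathbf e_{t-1},\mathcal A_t)$. The $\sigma$-field $\mathcal F_{t-1}$ records $h_t$ if $t\le N$, and the finished trajectory otherwise. The *size* of a trajectory is
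$$\Lambda=M+\sum_{i,t}R_{i,t}(1+e_{i,t}+\bar e_{i,t}).$$
Let $\mathcal Q$ be the set of joint laws of the trajectory and labels that satisfy the following condition, which collects Assumptions 1–4 of CLK.

**Assumption 1 (Evidence).** We have $\mathbb E_Q[\Lambda+\sum_ic_i]<\infty$ and, for all $i,t$,
$$\mathbb E_Q[\theta_iR_{i,t}(e_{i,t}-1)\mid\mathcal F_{t-1}]\le0,\qquad \mathbb E_Q[(1-\theta_i)R_{i,t}(\bar e_{i,t}-1)\mid\mathcal F_{t-1}]\le0. \tag{1}$$

Let $\tilde{\mathcal Q}$ be the set of trajectory marginals of laws in $\mathcal Q$.

### 2.2 Estimation and Inference on Agent Quality

**Definition 1 (Uniform Validity).** A real Borel function $T$ of the trajectory is a *uniformly valid estimator* if it is integrable and $\mathbb E_QT\ge\mathbb E_Q\theta_*$ for every $Q\in\mathcal Q$. A set $C(\omega)\subseteq\mathbb R$ is a *uniformly valid $(1-\alpha)$ confidence set* if the event $\{\theta_*\notin C\}$ is Borel and has probability at most $\alpha$ under every $Q\in\mathcal Q$.

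**Definition 2 (Excess).** For $\tilde Q\in\tilde{\mathcal Q}$, the *sharp bound* $U(\tilde Q)$ is the supremum of $\mathbb E_Q\theta_*$ over all $Q\in\mathcal Q$ with marginal $\tilde Q$. The *excess* of a uniformly valid $T$ is
$$\mathcal E(T,\tilde Q)=\mathbb E_{\tilde Q}T-U(\tilde Q)\ge0.$$

Validity always refers to all of $\mathcal Q$. We use stationarity or independence only to evaluate the excess.

## 3 Estimation Bounds on Agent Quality

*Predictable weights* are finite nonnegative Borel functions $w_{i,t},\bar w_{i,t}$ of $h_t$ that vanish when $R_{i,t}=0$. They define
$$A_{i,t}=\sum_{j\le t}w_{i,j}(e_{i,j}-1),\qquad \bar A_{i,t}=\sum_{j\le t}\bar w_{i,j}(\bar e_{i,j}-1),\qquad \hat\theta^w=\sum_{i=1}^M\max\{c_i-A_{i,N},-\bar A_{i,N}\}.$$
Call the weights *integrable* if $\mathbb E_Q\sum_{i,t}(w_{i,t}+\bar w_{i,t})<\infty$ for all $Q\in\mathcal Q$. Bounded weights are integrable. Theorems 1 and 2 of CLK state the following.

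- **(V)** If the weights are integrable, then $\hat\theta^w$ is uniformly valid.
- **(S)** For every $\tilde Q\in\tilde{\mathcal Q}$ and $\epsilon>0$, there are integrable weights with $\mathcal E(\hat\theta^w,\tilde Q)\le\epsilon$.

### 3.1 Sharpness Without an Oracle

To learn weights along one trajectory, earlier decisions must be informative about later ones. We express this through stationarity.

Give decision $i$ a *record* $(d_i,Z_i)$. The integer $d_i\ge0$ sets the time $\sigma_i$ at which its experiment opens, through $\sigma_1=1$ and $\sigma_i-\sigma_{i-1}=d_i$. Its *log* is
$$Z_i=(\rho_{i,s},x_{i,s},\bar x_{i,s})_{s\ge0}=(R_{i,\sigma_i+s},e_{i,\sigma_i+s},\bar e_{i,\sigma_i+s})_{s\ge0}.$$
The first measurement is at age $s=0$, and there are finitely many measurements. Let $\tilde Q_n$ be the law of the trajectory formed by decisions $1,\dots,n$, ending at their last measurement.

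**Definition 3 (Stationary Agent).** A *stationary agent* is a stationary sequence of records $(d_i,Z_i)_{i\in\mathbb Z}$ such that $\sigma_i\to\infty$ almost surely and $\tilde Q_n\in\tilde{\mathcal Q}$ for every $n$.

We take $c_i=\gamma(Z_i)/M$, where $\gamma$ is a Borel function from logs, including the empty log, to $[0,1]$. The choice $\gamma=1$ gives the proportion of correct decisions. If $\gamma$ indicates that the evidence led to adoption, the target is the proportion that were both adopted and correct.

**Contexts and tables.** The *view* $Y_{i,s}$ is what can be seen at time $t=\sigma_i+s$, indexed relative to $(i,t)$. It consists of $R_{i+j,t-l}$ for $l\ge0$ and $(e_{i+j,t-l},\bar e_{i+j,t-l})$ for $l\ge1$, with $j\in\mathbb Z$.

The *context of order $m$* keeps $s$ and the entries with $|j|,l\le m$, and replaces each $e$-value $x$ by $\lfloor2^m(x\wedge m)\rfloor$. There are finitely many contexts with $s<m$, say $L_m$. A *table* $\beta\in[0,m]^{2L_m}$ assigns two numbers to each of them. We write $\beta[i,s]$ and $\bar\beta[i,s]$ for the numbers assigned to the context of $(i,s)$.

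**The estimator.** Given a planned number $n$ of decisions, let $m$ be the largest integer with $m^4L_m\le n^{1/4}$, or $m=1$ if there is none. Set $\sigma_j=\infty$ for a decision that never opens, and put
$$S_i=\{s<m:\rho_{i,s}=1,\ \sigma_i+s<\sigma_{i+m}\}.$$
Let $\gamma_i'$ be the value of $\gamma$ on the part of $Z_i$ measured before time $\sigma_{i+m}$. Define the convex loss
$$\ell_i(\beta)=\max\Big\{\gamma_i'-\sum_{s\in S_i}\beta[i,s]\big((x_{i,s}\wedge m)-1\big),\ -\sum_{s\in S_i}\bar\beta[i,s]\big((\bar x_{i,s}\wedge m)-1\big)\Big\}.$$
Start from $\beta_1=\dots=\beta_m=0$ and update by
$$\beta_{i+m}=\operatorname{proj}\big(\beta_i-n^{-1/2}\nabla\ell_i(\beta_i)\big). \tag{2}$$
Here $\operatorname{proj}$ is Euclidean projection onto the set of tables, and $\nabla\ell_i$ is the gradient of the larger affine piece, or of the first in a tie.

Decision $i$ receives the weights $(\beta_i[i,s],\bar\beta_i[i,s])/n$ at ages $s\in S_i$, and zero weights otherwise. To cover arbitrary trajectories, we set all weights to zero from the first time that $\mathcal A_1\cup\dots\cup\mathcal A_t$ is not an initial segment of $\mathbb N$. Let $\hat\theta_n$ be the resulting estimator.

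**Theorem 1 (Simultaneous Sharpness).** For every $n$, the estimator $\hat\theta_n$ is uniformly valid. For every stationary agent,
$$\mathcal E(\hat\theta_n,\tilde Q_n)\longrightarrow0.$$
If the records are also ergodic, then $\mathbb E|\hat\theta_n-U(\tilde Q_n)|\to0$.

For stationary agents, Theorem 1 reverses the quantifiers in (S): the weights are fixed first and work for every agent. The benchmark is still the unrestricted oracle, which may use the entire history and weights of any size.

The construction uses the horizon $n$, needs experiments to be spread over time, and has no uniform rate. No estimator avoids these three limitations.

**Proposition 1 (Limits of Adaptation).** Let $c_i=1/M$, let $T$ be uniformly valid, and let $n\ge1$.

(a) There are two constant record sequences with $d_i=0$, under one of which $\mathcal E(T,\tilde Q_n)\ge1/2$.

(b) For a fixed agent with i.i.d. records, $\max\{\mathcal E(T,\tilde Q_n),\mathcal E(T,\tilde Q_{2n})\}\ge1/12$.

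(c) The supremum of $\mathcal E(T,\tilde Q_n)$ over stationary agents with i.i.d. records is at least $1/2$.

### 3.2 Completeness of the Estimator Class

We return to arbitrary coefficients $c_i$ and arbitrary laws in $\mathcal Q$.

**Theorem 2 (Pathwise Domination).**

(a) For every uniformly valid $T$, there are predictable weights with $\hat\theta^w\le T$ on every trajectory.

(b) If predictable weights satisfy $\hat\theta^w\le C\Lambda$ on every trajectory for some constant $C\ge0$, then $\hat\theta^w$ is uniformly valid.

Hence a Borel function with $|T|\le C\Lambda$ is uniformly valid if and only if it lies above some $\hat\theta^w$.

By (S), a competitor $T$ can be matched in expectation, at one distribution, up to $\epsilon$. Theorem 2 matches it on every trajectory, and so at all distributions at once with $\epsilon=0$. We do not claim that the weights in (a) are integrable. Part (b) supplies validity in place of that condition.

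### 3.3 Optimal Tuning of a Storey-Type Estimator

Now let $M=N=n$, $\mathcal A_i=\{i\}$ and $c_i=1/M$. Suppose the pairs $(e_i,\bar e_i)=(e_{i,i},\bar e_{i,i})$ are i.i.d. from a law $P$ with finite means and $\min(e,\bar e)\le1$. The last condition says that a measurement never counts against both labels. It holds when $\bar e=1$, and for the likelihood ratios in Example 2 of CLK.

By Proposition 1(c), a uniform rate requires some restriction on $P$. For $\Delta>0$, let $\mathcal P_\Delta$ be the set of such laws with
$$\mathbb E_P[(e-1)\mathbf 1\{e<1+\Delta\}]\le0. \tag{3}$$
Condition (3) holds exactly when some labelling satisfying (1) gives every incorrect decision an $e$-value of at least $1+\Delta$. Indeed, for such a labelling the left side is at most $\mathbb E[\theta(e-1)]$. Conversely, one may take $\theta=\mathbf 1\{e<1+\Delta\}$.

Put $W=1/\Delta$. Let $\hat w_i$ be the smallest minimizer of $\sum_{j<i}(1-w(e_j-1))_+$ over $w\in[W/n,W]$, and define
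$$\hat\theta_n^\Delta=\frac1n\sum_{i=1}^n\big(1-\hat w_i(e_i-1)\big)_+.$$
This is $\hat\theta^w$ with $w_{i,i}=R_{i,i}\hat w_i/n$ and all other weights zero, so it is uniformly valid by (V). CLK show that the constant choice $\hat w_i=\lambda/(1-\lambda)$ improves on the estimator of Storey (2002) with parameter $\lambda$. Thus $\hat\theta_n^\Delta$ learns Storey's parameter from earlier decisions.

Let $\Phi$ be the standard normal distribution function, and set
$$\kappa=\max_{x>0}\ x\int_0^1\Phi(-x\sqrt s)\,ds\approx0.265.$$

**Theorem 3 (Minimax Excess).** Fix $\Delta>0$. With the infimum taken over all uniformly valid estimators, as $n\to\infty$,
$$\inf_T\sup_{P\in\mathcal P_\Delta}\mathcal E(T,P^n)\ \sim\ \sup_{P\in\mathcal P_\Delta}\mathcal E(\hat\theta_n^\Delta,P^n)\ \sim\ \frac{\kappa}{\sqrt{\Delta n}}.$$
Moreover, for every $n$ and every $P\in\mathcal P_\Delta$,
$$\mathcal E(\hat\theta_n^\Delta,P^n)\le\frac2{\sqrt{\Delta n}}+\frac{(1+\Delta^{-1}+\log n)(2+\log n)}n. \tag{4}$$

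At a fixed smooth distribution the cost is much smaller. For $w>0$, put
$$\xi_w(e)=(1-e)\mathbf 1\{e<1+1/w\}.$$
Call $P\in\mathcal P_\Delta$ *regular* if $\mathbb E_P\xi_{w_0}=0$ for some $w_0\in(0,W)$, and $e$ has a positive continuous density $p$ near $1+1/w_0$. For such $P$ and small $|\tau|$, define
$$\Gamma(P)=\frac{w_0^3\,\mathbb E_P\xi_{w_0}^2}{2\,p(1+1/w_0)},\qquad dP_\tau=(1+\tau\xi_{w_0})\,dP.$$

**Theorem 4 (Instance-wise Excess).** If $P$ is regular, then $\mathcal E(\hat\theta_n^\Delta,P^n)\sim\Gamma(P)(\log n)/n$. The constant is locally minimax among uniformly valid estimators:
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac n{\log n}\inf_T\sup_{|\tau|\le\delta}\mathcal E(T,P_\tau^n)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac n{\log n}\sup_{|\tau|\le\delta}\mathcal E(\hat\theta_n^\Delta,P_\tau^n)=\Gamma(P).$$

## 4 Confidence Sets for Agent Quality

We again work in the full model. For a candidate label vector $v\in\{0,1\}^M$, define the gain
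$$G_t(v)=\sum_i\big(v_iA_{i,t}+(1-v_i)\bar A_{i,t}\big).$$
The confidence sets of CLK are
$$C^w=\Big\{\sum_ic_iv_i:\ v\in\{0,1\}^M,\ 1+G_N(v)<1/\alpha\Big\}.$$
Put $B_t=1+\sum_i\min(A_{i,t},\bar A_{i,t})$, $D_{i,t}=(A_{i,t}-\bar A_{i,t})_+$ and $\bar D_{i,t}=(\bar A_{i,t}-A_{i,t})_+$. The weights have *shared wealth* if there are predictable transfers $b_{i,t}\ge0$, vanishing when $R_{i,t}=0$, such that
$$w_{i,t}\le D_{i,t-1}+b_{i,t},\qquad \bar w_{i,t}\le\bar D_{i,t-1}+b_{i,t},\qquad\sum_ib_{i,t}\le B_{t-1}. \tag{5}$$
This is Assumption 6 of CLK, and their Theorem 3 shows that it makes $C^w$ uniformly valid. We prove the converse.

**Theorem 5 (Completeness of Shared Wealth).** For every uniformly valid $(1-\alpha)$ confidence set $C$, there are weights with shared wealth such that $C^w\subseteq C$ on every trajectory.

Thus nothing is lost by adding evidence across decisions, sharing weights across label vectors, or applying Markov's inequality.

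## 5 Conclusions

The sharp bound on agent quality can be reached from a single trajectory of any stationary agent, without giving up validity for other agents. The search for good estimators and confidence sets can be confined to predictable weights. In the independent single-measurement problem, reusing the weight that has done best so far is optimal to first order.

The tables in Theorem 1 grow quickly with their order, so that construction is not meant for short trajectories. Exact constants for experiments with several measurements per decision remain open, as does adaptive sharpness for agents whose behaviour drifts.

## References

- Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* 20, 901–941.
- Bouchard, B. and Nutz, M. (2015). Arbitrage and duality in nondominated discrete-time models. *Ann. Appl. Probab.* 25, 823–859.
- Cho, B. M., Lindon, M. and Kallus, N. (2026). Agent evaluation without ground truth: a null proportion perspective. arXiv:2611.31539.
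- Clerico, E. (2026). Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769.
- *Doubly-anytime dual optimization for sequential partial identification.* Preprint, arXiv:2612.42314.
- Fabius, J. and van Zwet, W. R. (1970). Some remarks on the two-armed bandit. *Ann. Math. Statist.* 41, 1906–1916.
- Gao, Z. (2023). Adaptive Storey's null proportion estimator. arXiv:2310.06357.
- Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.
- Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32, 1035–1061.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
- Györfi, L., Lugosi, G. and Morvai, G. (1999). A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Trans. Inform. Theory* 45, 2642–2650.
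- Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). Testing hypotheses generated by constraints. arXiv:2504.02974.
- Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78, 869–893.
- Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30, 629–636.
- Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* 64, 479–498.
- Vogel, W. (1960). An asymptotic minimax theorem for the two armed bandit problem. *Ann. Math. Statist.* 31, 444–451.
- Vovk, V. and Wang, R. (2024). Merging sequential e-values via martingales. arXiv:2007.06382.
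- Wang, R. (2025). The only admissible way of merging arbitrary e-values. arXiv:2409.19888.
- Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory* 48, 1959–1976.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*, 928–936.

# Appendix

## Related Work

**Null proportion estimation.** The model, the estimators $\hat\theta^w$ and the sets $C^w$ are due to CLK, whose result (S) is the closest antecedent of this paper. For $p$-values, Genovese and Wasserman (2004) and Patra and Sen (2016) estimate the identifiable part of the null proportion. Gao (2023) and Gao and Roquain (2026) choose Storey's parameter from the data. These works do not address validity under (1), where labels may depend on the whole trajectory.

**Estimated dual variables.** Ji, Lei and Spector (2023) bound partially identified causal effects with dual variables. Their bounds stay valid when those variables are badly estimated and become sharp when they are well estimated. The preprint arXiv:2612.42314 develops dual certificates for sequential partial identification. Our estimators follow the same principle, with dual variables that are functions of a dependent history.

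**Complete classes.** Vovk and Wang (2024) and Wang (2025) characterize the ways of merging sequential and arbitrarily dependent $e$-values. Larsson, Ramdas and Ruf (2025) describe all $e$-variables under moment constraints, and Clerico (2026) describes all $e$-processes under conditional constraints on observed data. Bouchard and Nutz (2015) prove related superhedging results.

Lemma 1 shares Clerico's plan of moving forward in time and selecting Borel multipliers. The new difficulty is that (1) involves labels that the filtration never reveals. Applying his theorem to each fixed label vector would give label-dependent weights, which can be invalid by Example 3 of CLK.

**Online learning.** Update (2) is the gradient method of Zinkevich (2003), interleaved to handle delay as in Weinberger and Ordentlich (2002). Approximating a stationary oracle through quantized finite pasts comes from universal prediction (Algoet, 1992; Györfi, Lugosi and Morvai, 1999). The rule $\hat w_i$ is follow-the-leader. The number $\kappa$ and the two-point argument come from the symmetric two-armed bandit (Vogel, 1960; Fabius and van Zwet, 1970). Theorem 3 shows that the nonparametric class $\mathcal P_\Delta$ is asymptotically no harder than that subproblem. The logarithm in Theorem 4 parallels the prediction bounds of Rissanen (1984).

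## Lower Bound Estimation

As CLK observe, exchanging $\theta_i$ with $1-\theta_i$ and $e_{i,t}$ with $\bar e_{i,t}$ preserves the model. An estimator $T$ is a valid lower bound exactly when $\sum_ic_i-T$ is a valid upper bound in the exchanged problem. Theorems 1–4 therefore carry over to lower bounds, with $\bar e$ taking the role of $e$ in Section 3.3.

## Proofs of Main Results

We begin with two lemmas. A *labelled trajectory* is a pair $(\omega,v)$ with $v\in\{0,1\}^{M(\omega)}$.

**Lemma 1 (Hedging with Hidden Labels).** Let $f$ be a real Borel function of labelled trajectories, and suppose $\mathbb E_Qf\le0$ for every finitely supported $Q\in\mathcal Q$. Then there are predictable weights with $f(\omega,v)\le G_N(v)$ for all $(\omega,v)$.

*Proof.* We remove the constraints (1) one at a time, replacing each by a multiplier.

At a history $h$ of time $t$, list the $J(h)=2|\mathcal A_t|$ functions
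$$v_i(e_{i,t}-1),\qquad(1-v_i)(\bar e_{i,t}-1),\qquad i\in\mathcal A_t,$$
in a fixed order as $g_{h,1},\dots,g_{h,J(h)}$. Set each to zero on labelled trajectories that do not pass through $h$. A finitely supported law lies in $\mathcal Q$ exactly when every $g_{h,k}$ has nonpositive mean.

For $0\le j\le J(h)$, let $\mathcal C_{h,j}$ be the convex cone of finitely supported nonnegative measures $\nu$ on labelled trajectories through $h$ such that

- $\nu(g_{h,k})\le0$ for $k>j$, and
- $\nu(g_{h',k})\le0$ for all $k$ and all histories $h'$ strictly extending $h$.

We construct multipliers $\lambda_{h,j}\ge0$, Borel in $h$, by induction on $t$ and then on $j$. With $h'$ ranging over the histories that precede $h$, put
$$F_{h,j}=f-\sum_{h'}\sum_k\lambda_{h',k}\,g_{h',k}-\sum_{k\le j}\lambda_{h,k}\,g_{h,k}.$$
The induction claim is
$$\nu(F_{h,j})\le0\quad\text{for all }\nu\in\mathcal C_{h,j}. \tag{6}$$

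*The case $j=0$.* If $t=1$, each nonzero $\nu\in\mathcal C_{h,0}$ is a multiple of a law in $\mathcal Q$, so (6) is the hypothesis. If $t>1$ and $h^-$ immediately precedes $h$, then $\mathcal C_{h,0}\subseteq\mathcal C_{h^-,J(h^-)}$ and $F_{h,0}=F_{h^-,J(h^-)}$. So (6) is inherited from $h^-$.

*From $j-1$ to $j$.* This is the one-dimensional Hahn–Banach step. Write $F=F_{h,j-1}$, $g=g_{h,j}$ and $\mathcal C=\mathcal C_{h,j}$. We know that $\nu(F)\le0$ whenever $\nu\in\mathcal C$ and $\nu(g)\le0$. Define
$$a(h)=0\vee\sup\{\nu(F):\nu\in\mathcal C,\ \nu(g)=1\},\qquad b(h)=\inf\{-\nu'(F):\nu'\in\mathcal C,\ \nu'(g)=-1\}.$$
Applying the known inequality to $\nu'$ and to $\nu+\nu'$ gives $0\le a\le b$.

Also $b<\infty$. To see this, take a trajectory that ends at time $t$ with the relevant $e$-value equal to zero, and choose the label that makes $g=-1$. Its point mass is an admissible $\nu'$.

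Any $\lambda\in[a(h),b(h)]$ satisfies $\nu(F-\lambda g)\le0$ on $\mathcal C$. This follows by rescaling $\nu$ when $\nu(g)\ne0$, and is already known when $\nu(g)=0$.

*A Borel choice.* Represent $\nu$ by its finite list of atoms and masses. The condition $\nu\in\mathcal C_{h,j}$ is Borel in $h$ and this list, because only the finitely many histories of the atoms impose constraints. The quantities $\nu(F)$ and $\nu(g)$ are Borel as well.

Hence, for each rational $q$, the disjoint sets $\{a>q\}$ and $\{b<q\}$ are analytic. By Lusin's theorem, disjoint analytic subsets of a standard Borel space are separated by a Borel set (Kechris, 1995, Theorem 14.7). Choose a Borel set $E_q\supseteq\{a>q\}$ that misses $\{b<q\}$, and put $\lambda_{h,j}=\sup\{q:h\in E_q\}$. This function is Borel and lies in $[a,b]$, which completes the induction.

Finally, let $h$ be the last history of $\omega$. The point mass at $(\omega,v)$ lies in $\mathcal C_{h,J(h)}$. Using the multipliers as weights, (6) becomes $f(\omega,v)\le G_N(v)$. ∎

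For the setting of Section 3.3, define
$$r(w)=\mathbb E_P(1-w(e-1))_+,\qquad\mu(w)=\mathbb E_P\xi_w(e).$$
The function $r$ is convex and continuous on $[0,\infty)$, with $r(0)=1$. Its right derivative at $w>0$ is $\mu(w)\le1$. Condition (3) says that $\mu(W)\ge0$, so $r$ has a minimizer in $[0,W]$.

**Lemma 2 (Independent Decisions).**

(a) For $P\in\mathcal P_\Delta$, we have $P^n\in\tilde{\mathcal Q}$ and $U(P^n)=\min r$.

(b) For every uniformly valid $T$ and every $n$, there are Borel functions $a_i\ge0$ of the first $i-1$ pairs such that $\mathbb E_{P^n}T\ge n^{-1}\sum_i\mathbb E_{P^n}r(a_i)$ for all $P\in\mathcal P_\Delta$.

*Proof.* (a) We construct labels that satisfy (1) and have $\mathbb E\theta_*=\min r$. If $0$ minimizes $r$, then $\mu\ge0$ everywhere. Hence $\mathbb E_Pe\le1$, and we take every $\theta_i=1$.

Otherwise let $w^*>0$ be a minimizer and put $z=1+1/w^*$. The one-sided derivatives at $w^*$ give
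$$\mathbb E[(1-e)\mathbf 1\{e\le z\}]\le0\le\mathbb E[(1-e)\mathbf 1\{e<z\}].$$
So for some $q\in[0,1]$, the function $\pi(e)=\mathbf 1\{e<z\}+q\mathbf 1\{e=z\}$ satisfies $\mathbb E[\pi(e)(e-1)]=0$. Given the trajectory, draw independent labels $\theta_i\sim\mathrm{Bernoulli}(\pi(e_i))$.

The first constraint in (1) holds with equality. The second holds because $\theta_i=0$ forces $e_i>1$, and hence $\bar e_i\le1$. Moreover,
$$\mathbb E\theta_*=\mathbb E\big[\pi(e)(1-w^*(e-1))\big]=r(w^*).$$
The reverse inequality $U(P^n)\le\min r$ follows from (V) with constant weights.

(b) Apply Lemma 1 to $f=\sum_ic_iv_i-T$, and put $a_i=nw_{i,i}$ and $\bar a_i=n\bar w_{i,i}$. Maximizing over $v$ gives
$$T\ge\frac1n\sum_i\max\{1-a_i(e_i-1),\,-\bar a_i(\bar e_i-1)\}.$$
Since $\min(e_i,\bar e_i)\le1$, each maximum is nonnegative, and so it is at least $(1-a_i(e_i-1))_+$. Take expectations and use independence. ∎

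### Proof of Theorem 1

The loss $\ell_i$ is determined by the history at time $\sigma_{i+m}$, so $\beta_i$ is known when decision $i$ opens. The context of $(i,s)$ and the event $s\in S_i$ are determined by the history at time $\sigma_i+s$. The weights are therefore predictable. They are bounded by $m/n$, so (V) gives uniform validity.

Sharpness takes four steps. We bound $U(\tilde Q_n)$ below by the value of a stationary oracle, approximate that oracle by tables, show that (2) competes with every table, and combine the bounds.

**Step 1: A Stationary Oracle.** In Steps 1 and 2, views are formed from the whole two-sided sequence of records. A *rule* is a uniformly bounded family $(\phi_s,\bar\phi_s)_{s\ge0}$ of nonnegative Borel functions of views. It defines
$$\Psi_i=\max\Big\{\gamma(Z_i)-\sum_s\phi_s(Y_{i,s})(x_{i,s}-1),\ -\sum_s\bar\phi_s(Y_{i,s})(\bar x_{i,s}-1)\Big\}.$$
Each $\Psi_i$ is the same function of the records shifted by $i$. So $(\Psi_i)$ is stationary, and it is ergodic if the records are. If the rule is bounded by $C$, then
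$$|\Psi_1|\le1+C\sum_s\big(|x_{1,s}-1|+|\bar x_{1,s}-1|\big). \tag{7}$$
The right side is integrable because $\tilde Q_1\in\tilde{\mathcal Q}$. Let $u$ be the infimum of $\mathbb E\Psi_1$ over all rules. We claim that
$$U(\tilde Q_n)\ge u\quad\text{for every }n. \tag{8}$$

First, bounded weights suffice in (S). When integrable weights are truncated at a level tending to infinity, the estimators converge pointwise and stay below the integrable variable $\sum_ic_i+\sum_{i,t}(w_{i,t}+\bar w_{i,t})$. The reverse Fatou lemma then applies.

Now fix bounded predictable weights and $i\le n$. When decision $i$ is measured at $t=\sigma_i+s$, the history $h_t$ of the $n$-decision trajectory is a Borel function of $Y_{i,s}$. Indeed, $t-1$ is the largest lag at which the view shows a measurement of decision $1$, and $h_t$ is obtained by deleting the decisions outside $\{1,\dots,n\}$.

Hence $n$ times the $i$th summand of $\hat\theta^w$ equals $\Psi_i$ for some rule, which may depend on $i$ and $n$. By stationarity its mean is at least $u$. Summing over $i$ and applying (S) proves (8).

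**Step 2: Approximation by Tables.** Fix a rule bounded by $C$. For $m\ge C$, define a table $\beta^{(m)}$ by taking the conditional means of $\phi_s(Y_{1,s})$ and $\bar\phi_s(Y_{1,s})$ given the context of order $m$. Use zero on contexts of probability zero.

For fixed $s$, these contexts generate increasing $\sigma$-fields whose union generates $\sigma(Y_{1,s})$. By Lévy's upward theorem, the table entries converge almost surely to $\phi_s(Y_{1,s})$ and $\bar\phi_s(Y_{1,s})$.

Let $\ell_i^\circ$ be the loss of order $m$ computed from the two-sided sequence. The log $Z_1$ has finitely many measurements and $\sigma_{1+m}\to\infty$. So almost surely, for all large $m$, the set $S_1$ contains every measured age, $\gamma_1'=\gamma(Z_1)$, and truncation at $m$ has no effect. The envelope (7) also bounds $|\ell_1^\circ(\beta^{(m)})|$. By dominated convergence,
$$\delta_m:=\mathbb E|\ell_1^\circ(\beta^{(m)})-\Psi_1|+\mathbb E|\gamma_1'-\gamma(Z_1)|\longrightarrow0. \tag{9}$$

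**Step 3: Regret.** Put $\eta=n^{-1/2}$. Every gradient in (2) has norm at most $m^2$. Projection is nonexpansive and $\ell_i$ is convex, so for every table $\beta$,
$$\|\beta_{i+m}-\beta\|^2\le\|\beta_i-\beta\|^2-2\eta\big(\ell_i(\beta_i)-\ell_i(\beta)\big)+\eta^2m^4.$$
Sum over $i\le n$. The distances telescope within each residue class modulo $m$, and $\|\beta\|^2\le2m^2L_m$. Thus, for large $n$,
$$\frac1n\sum_{i=1}^n\big(\ell_i(\beta_i)-\ell_i(\beta)\big)\le\frac{m^3L_m+m^4/2}{\sqrt n}\le2n^{-1/4}. \tag{10}$$

**Step 4: Combining the Bounds.** Truncating $e$-values can only increase a summand of the estimator. So (10) gives
$$\hat\theta_n\le\frac1n\sum_{i=1}^n\Big[\ell_i(\beta^{(m)})+|\gamma_i'-\gamma(Z_i)|\Big]+2n^{-1/4}.$$
For $m<i\le n-m$, the bracket involves only decisions in $\{1,\dots,n\}$, so it equals its two-sided version. By (9) and stationarity, it is within $\delta_m$ of $\Psi_i$ in $L^1$. Each of the remaining $2m$ brackets has absolute value at most $2+m^3$. Since $m\to\infty$ and $m^4/n\to0$,
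$$\hat\theta_n\le\frac1n\sum_{i=1}^n\Psi_i+\zeta_n,\qquad\text{where }\mathbb E|\zeta_n|\to0. \tag{11}$$
This holds for every rule, so $\limsup_n\mathbb E\hat\theta_n\le u$. Validity and (8) give $\mathbb E\hat\theta_n\ge U(\tilde Q_n)\ge\max(u,0)$. Hence $u\ge0$, both sequences converge to $u$, and the excess tends to zero.

In the ergodic case, (11) and the $L^1$ ergodic theorem give $\limsup_n\mathbb E(\hat\theta_n-u)_+\le\mathbb E\Psi_1-u$ for every rule. So $\mathbb E(\hat\theta_n-u)_+\to0$. Since also $\mathbb E\hat\theta_n\to u$ and $U(\tilde Q_n)\to u$, we obtain $\mathbb E|\hat\theta_n-U(\tilde Q_n)|\to0$. ∎

### Proof of Theorem 2

Maximizing one coordinate at a time shows that
$$\hat\theta^w=\max_v\Big\{\sum_ic_iv_i-G_N(v)\Big\}. \tag{12}$$
Part (a) follows by applying Lemma 1 to $f=\sum_ic_iv_i-T$.

For (b), equation (12) and $c_i\ge0$ give $G_N(v)\ge-C\Lambda$ on every labelled trajectory. Let
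$$H_t(v)=\sum_i\big(v_iw_{i,t}+(1-v_i)\bar w_{i,t}\big)$$
be the total stake at time $t$. Cut a trajectory at time $t\le N$ and replace $\mathbf e_t$ by zeros. This leaves the weights up to time $t$ unchanged and does not increase $\Lambda$. Therefore
$$G_t(v)\ge G_{t-1}(v)-H_t(v)\ge-C\Lambda. \tag{13}$$
Inequality (13) also holds if nothing has been measured by time $t$, and for $t>N$, where $H_t=0$ and $G_{t-1}=G_t=G_N$.

Fix $Q\in\mathcal Q$ and suppose $G_{t-1}(\theta)$ is integrable. By (13), so is $H_t(\theta)$. The weights are nonnegative and predictable, so (1) and Tonelli's theorem give
$$\mathbb E_Q\sum_i\big(\theta_iw_{i,t}e_{i,t}+(1-\theta_i)\bar w_{i,t}\bar e_{i,t}\big)\le\mathbb E_QH_t(\theta).$$
Thus $G_t(\theta)$ is integrable and $\mathbb E_QG_t(\theta)\le\mathbb E_QG_{t-1}(\theta)$. By induction from $G_0=0$, all these means are nonpositive.

Fatou's lemma with the lower bound $-C\Lambda$ shows that $G_N(\theta)$ is integrable with nonpositive mean. By (12), $\theta_*-G_N(\theta)\le\hat\theta^w\le C\Lambda$, which proves integrability and validity. ∎

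### Proof of Theorem 3

We express the excess as an integral of sign errors, bound that integral, identify its worst-case limit, and match it with two distributions.

**Step 1: Excess as an Integral of Sign Errors.** For $k\ge1$, let $\hat\mu_k(w)=k^{-1}\sum_{j\le k}\xi_w(e_j)$. This is the right derivative of the empirical loss. By convexity, for $w\in(W/n,W)$ we have $\hat w_{k+1}>w$ exactly when $\hat\mu_k(w)<0$. Hence
$$r(\hat w_{k+1})-\min_{[W/n,W]}r=\int_{W/n}^W\mu(w)\big(\mathbf 1\{\hat\mu_k(w)<0\}-\mathbf 1\{\mu(w)<0\}\big)\,dw.$$
Let $q_k(w)$ be the probability that the two indicators differ. The expectation of the last display is
$$\varepsilon_k=\int_{W/n}^W|\mu(w)|\,q_k(w)\,dw.$$
Since $\mu\le1$, restricting to $[W/n,W]$ raises the minimum of $r$ by at most $W/n$. Also $r(\hat w_1)=r(W/n)\le1+W/n$. Lemma 2(a) now gives
$$0\le\mathcal E(\hat\theta_n^\Delta,P^n)-\frac1n\sum_{k=1}^{n-1}\varepsilon_k\le\frac{1+W}n. \tag{14}$$

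**Step 2: The Finite-Sample Bound.** Let $V(w)$ be the variance of $\xi_w$. Since $-1/w\le\xi_w\le1$,
$$V(w)\le(1-\mu(w))\Big(\mu(w)+\frac1w\Big)\le\frac1w+|\mu(w)|\Big(1+\frac1w\Big). \tag{15}$$
Where $\mu\ne0$, Cantelli's inequality gives
$$|\mu|q_k\le\frac{|\mu|V}{V+k\mu^2}\le\min\Big\{\frac{\sqrt V}{2\sqrt k},\ \frac V{k|\mu|}\Big\}. \tag{16}$$
The middle expression is increasing and subadditive in $V$. Apply the first bound in (16) to the first term on the right of (15), and the second bound to the second term. This yields
$$|\mu(w)|q_k(w)\le\frac1{2\sqrt{kw}}+\frac{1+1/w}k. \tag{17}$$
So $\varepsilon_k\le\sqrt{W/k}+(W+\log n)/k$. Summing in (14) proves (4).

**Step 3: The Upper Constant.** Take any laws $P_n\in\mathcal P_\Delta$ along any subsequence of horizons. Write $\mu_n,V_n,q_{n,k}$ for the corresponding functions, and define
$$\varphi_n(w)=\mathbf 1\{w\ge W/n\}\,n^{-1/2}\sum_{k=1}^{n-1}|\mu_n(w)|\,q_{n,k}(w).$$
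By (17), $\varphi_n$ exceeds $w^{-1/2}$ by at most a function whose integral over $(0,W]$ tends to zero. So (14) gives
$$\sqrt n\,\mathcal E(\hat\theta_n^\Delta,P_n^n)=\int_0^W\min\{\varphi_n(w),w^{-1/2}\}\,dw+o(1). \tag{18}$$

The functions $\mu_n$ are nondecreasing and locally uniformly bounded on $(0,W]$. By Helly's theorem, we may pass to a further subsequence on which they converge at every point. The zero set $I$ of the limit is an interval. For $w\notin I$, the second bound in (16) gives $\varphi_n(w)\to0$. If $I$ is empty, (18) therefore tends to zero. Otherwise put $b=\sup I\le W$.

*The variance on $I$.* Take $w\le w'$ in $I$. The difference $\xi_{w'}-\xi_w$ lies in $[0,1/w]$ and its mean under $P_n$ tends to zero, so its second moment does too. By (15), $V_n(w')\le1/w'+o(1)$. Letting $w'$ approach $b$ gives
$$\limsup_nV_n(w)\le1/b\qquad\text{for all }w\in I. \tag{19}$$

*The pointwise limit.* Fix $w\in I$. Consider any subsequence on which $V_n(w)\to V_\infty$ and $\sqrt n|\mu_n(w)|\to x\in[0,\infty]$. For large $n$,
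$$\varphi_n(w)=\int_0^{1-1/n}\sqrt n\,|\mu_n(w)|\,q_{n,\lceil ns\rceil}(w)\,ds.$$
By (16), the integrand is at most $\sqrt{V_n(w)}/(2\sqrt s)$, and it tends to zero if $V_\infty=0$ or $x=\infty$. In the remaining case, the central limit theorem for bounded triangular arrays gives the limit $x\Phi(-x\sqrt{s/V_\infty})$.

Dominated convergence shows that $\lim\varphi_n(w)\le\kappa\sqrt{V_\infty}$ along this subsequence. With (19), we get $\limsup_n\varphi_n(w)\le\kappa/\sqrt b$ on $I$.

The interval $I$ has length at most $b$. By the reverse Fatou lemma, the upper limit of (18) is at most $\kappa\sqrt b\le\kappa\sqrt W$. The laws and the first subsequence were arbitrary, so this bound holds uniformly over $\mathcal P_\Delta$.

**Step 4: The Lower Bound.** For $0<\epsilon\le\min(\Delta,1)$, let $P_\pm$ have $\bar e=1$ and $e\in\{0,1+\Delta\}$, with
$$P_\pm(e=0)=\frac{\Delta\pm\epsilon}{1+\Delta}.$$
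Both laws are in $\mathcal P_\Delta$, and $\mathbb E_\pm(1-e)=\pm\epsilon$. Their functions $r_\pm(w)$ equal $1\pm\epsilon w$ on $[0,W]$ and are nondecreasing beyond $W$. So their sharp bounds are $1$ and $1-\epsilon W$.

Let $T$ be uniformly valid. Take $a_i$ from Lemma 2(b), and put $z_i=(a_i\wedge W)/W\in[0,1]$. Writing $\mathrm{TV}$ for total variation distance,
$$\begin{aligned}\mathcal E(T,P_+^n)+\mathcal E(T,P_-^n)&\ge\frac{\epsilon W}n\sum_{i=1}^n\big(\mathbb E_+z_i+\mathbb E_-(1-z_i)\big)\\&\ge\frac{\epsilon W}n\sum_{k=0}^{n-1}\big(1-\mathrm{TV}(P_+^k,P_-^k)\big).\end{aligned} \tag{20}$$

Choose $\epsilon=x\sqrt{\Delta/n}$ and let $k/n\to s\in(0,1]$. The statistic $(k\Delta)^{-1/2}\sum_{j\le k}(1-e_j)$ converges in law to $\mathcal N(\pm x\sqrt s,1)$, and its distribution functions converge uniformly. The likelihood ratio is monotone in this statistic, so the total variation distance is attained on a half-line. Therefore
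$$1-\mathrm{TV}(P_+^k,P_-^k)\to2\Phi(-x\sqrt s).$$
By bounded convergence, the larger of the two excesses in (20) is at least
$$\frac{x+o(1)}{\sqrt{\Delta n}}\int_0^1\Phi(-x\sqrt s)\,ds,$$
uniformly in $T$. Choosing the maximizing $x$ completes the proof. ∎

### Proof of Theorem 4

Put $V_0=\mathbb E_P\xi_{w_0}^2>0$ and $\chi=p(1+1/w_0)/w_0^3$, so that $\Gamma(P)=V_0/(2\chi)$. A subscript $\tau$ refers to $P_\tau$.

**Step 1: The Oracle Weight.** For $w<w'$ near $w_0$,
$$\mu_\tau(w')-\mu_\tau(w)=\int_{1+1/w'}^{1+1/w}(e-1)\big(1+\tau\xi_{w_0}(e)\big)p(e)\,de.$$
Hence
$$\frac{\mu_\tau(w')-\mu_\tau(w)}{w'-w}\to\chi\qquad\text{as }(\tau,w,w')\to(0,w_0,w_0). \tag{21}$$
Also, $\mu_\tau(w)$ is affine in $\tau$, with a slope $\mathbb E_P[\xi_w\xi_{w_0}]$ that tends to $V_0$ as $w\to w_0$.

For small $\tau$, it follows that $\mu_\tau$ has a unique zero $w_\tau$, that $w_\tau\to w_0$, and that $P_\tau\in\mathcal P_\Delta$. Subtracting the equations $\mu_\tau(w_\tau)=0$ and $\mu_{\tau'}(w_{\tau'})=0$ gives
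$$\frac{w_\tau-w_{\tau'}}{\tau-\tau'}\to-\frac{V_0}\chi\qquad\text{as }\tau,\tau'\to0. \tag{22}$$
In particular, $w_\tau$ is Lipschitz near $\tau=0$.

**Step 2: The Excess of $\hat\theta_n^\Delta$.** Fix a compact interval $I_0\subset(0,W)$ centred at $w_0$, on which the quotient in (21) lies in $[\chi/2,2\chi]$ for small $\tau$. Let $k\to\infty$ and $\tau\to0$ jointly, with any $n>k$.

Outside $I_0$, monotonicity of $\hat\mu_k$ bounds $q_k(w)$ by its value at the nearer endpoint of $I_0$. By Hoeffding's inequality, that value is exponentially small in $k$. Since $\int_0^W|\mu_\tau|\le1+W$, this region contributes $o(1/k)$ to $\varepsilon_k$.

Inside $I_0$, substitute $w=w_\tau+y/\sqrt k$. By (21) and the central limit theorem,
$$\sqrt k\,|\mu_\tau(w)|\,q_k(w)\to\chi|y|\,\Phi\big(-\chi|y|/\sqrt{V_0}\big).$$
Hoeffding's inequality bounds the left side by $2\chi|y|\exp(-cy^2)$ for a fixed $c>0$. Using $\int_0^\infty z\Phi(-z)\,dz=1/4$, dominated convergence gives
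$$k\varepsilon_k\to\frac{V_0}{2\chi}=\Gamma(P).$$
Every $\varepsilon_k$ is at most $1+W$. Summing in (14) proves the first assertion of the theorem and the second equality in its display.

**Step 3: The Lower Bound.** Fix a small $\eta>0$. By (21) and (22), we can shrink $I_0$ so that, for all small $\delta$ and $|\tau|\le\delta$, the point $w_\tau$ lies in $I_0$ and the following hold:

- $r_\tau(w)-r_\tau(w_\tau)\ge\frac12(\chi-\eta)(w-w_\tau)^2$ for $w\in I_0$;
- $dw_\tau/d\tau\le-(V_0/\chi-\eta)$ for almost every $\tau$;
- the Fisher information $\mathcal I(\tau)=\mathbb E_P[\xi_{w_0}^2/(1+\tau\xi_{w_0})]$ is at most $V_0+\eta$.

Let $\pi$ be a smooth density on $[-\delta,\delta]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_\pi$. The van Trees inequality (Gill and Levit, 1995) states that any estimator $a$ based on $k$ observations satisfies
$$\int\mathbb E_\tau(a-w_\tau)^2\,\pi(\tau)\,d\tau\ge\frac{\big(\int(dw_\tau/d\tau)\,\pi(\tau)\,d\tau\big)^2}{k\int\mathcal I(\tau)\pi(\tau)\,d\tau+\mathcal I_\pi}.$$
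It applies because $w_\tau$ is Lipschitz and the density $1+\tau\xi_{w_0}$ is affine in $\tau$, bounded, and bounded away from zero.

For a uniformly valid $T$, take $a_i$ from Lemma 2(b) and project it onto $I_0$. By convexity, this does not increase $r_\tau(a_i)$. Therefore
$$\sup_{|\tau|\le\delta}\mathcal E(T,P_\tau^n)\ge\frac{\chi-\eta}{2n}\sum_{k=0}^{n-1}\frac{(V_0/\chi-\eta)^2}{k(V_0+\eta)+\mathcal I_\pi}.$$
Multiply by $n/\log n$, and let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. The limit is $V_0/(2\chi)$, which matches Step 2. ∎

### Proof of Proposition 1

In each construction, every decision is measured once and $\bar e_i=1$.

(a) Measure all decisions at time $1$. If every $e_i=0$, the sharp bound is $1$. If every $e_i=2$, it is $0$. The equal mixture of these two laws, with all labels equal to one, belongs to $\mathcal Q$. So the two expectations of $T$ average at least $1$, and the two excesses average at least $1/2$.

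(b) Let $d_i=1$, and let the $e_i$ be i.i.d., equal to $0$ with probability $1/4$ and to $2$ otherwise. By Lemma 2(a), $U(\tilde Q_n)=r(1)=1/2$ for every $n$.

Independently of the $e$-values, let $M=n$ with probability $1/3$ and $M=2n$ otherwise. Set $\theta_i=1$ whenever $e_i=0$. When $e_i=2$, set $\theta_i=\mathbf 1\{M=n\}$ for $i\le n$, and draw $\theta_i$ from an independent $\mathrm{Bernoulli}(1/3)$ for $i>n$.

For every measured decision, the first conditional mean in (1) is $-\frac14+\frac34\cdot\frac13=0$. So this law is in $\mathcal Q$, and
$$\tfrac13\mathbb E_{\tilde Q_n}T+\tfrac23\mathbb E_{\tilde Q_{2n}}T\ge\mathbb E\theta_*=\tfrac13+\tfrac23\cdot\tfrac38=\tfrac12+\tfrac1{12}.$$

(c) In (20), take $\epsilon=\Delta\le1$. Then $\epsilon W=1$ and $\mathrm{TV}(P_+^k,P_-^k)\le2k\Delta$. Letting $\Delta\to0$ with $n$ fixed proves the claim. ∎

### Proof of Theorem 5

Apply Lemma 1 to $f(\omega,v)=\alpha^{-1}\mathbf 1\{\sum_ic_iv_i\notin C(\omega)\}-1$. We obtain predictable weights with
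$$1+G_N(v)\ge\alpha^{-1}\mathbf 1\Big\{\sum_ic_iv_i\notin C(\omega)\Big\}\ge0$$
on every labelled trajectory. If $1+G_N(v)<1/\alpha$, the indicator must vanish. Hence $C^w\subseteq C$.

It remains to verify (5). Define
$$b_{i,t}=\max\{w_{i,t}-D_{i,t-1},\ \bar w_{i,t}-\bar D_{i,t-1}\}.$$
One of $D_{i,t-1}$ and $\bar D_{i,t-1}$ is zero. So $b_{i,t}$ is nonnegative, and it vanishes when $R_{i,t}=0$. It is predictable, and the first two inequalities in (5) hold by construction.

Cutting the trajectory at time $t$ and replacing $\mathbf e_t$ by zeros, as in (13), gives $1+G_{t-1}(v)-H_t(v)\ge0$ for all $v$. Minimizing over $v$,
$$0\le1+\sum_i\min\{A_{i,t-1}-w_{i,t},\ \bar A_{i,t-1}-\bar w_{i,t}\}=B_{t-1}-\sum_ib_{i,t}.$$
This is the third inequality in (5). ∎
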